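# An inertial proximal method with the optimal rate exponent for monotone differences of maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the inclusion $0\in A(x)-B(x)$ in a Hilbert space, where $A$ and $B$ are maximal monotone, $D(A)\subset D(B)$, and $A-B$ is monotone. We propose an inertial method that uses one resolvent of $A$ and one evaluation of $B$ per iteration. If $B$ is sectorial with angle $\vartheta\in(0,\pi/2)$, the ergodic gap after $N$ iterations is $O(N^{-(1-2\vartheta/\pi)}\log N)$. The operator $B$ need not be linear, continuous or a subdifferential. In dimension at least $2N+5$, no deterministic method using $N$ resolvents and evaluations of the two operators improves this bound by more than the logarithm. In particular, the optimal exponent for $m$-cyclically monotone $B$ is exactly $1-2/m$. Thus monotonicity of $B$ alone allows no uniform rate, while cyclic monotonicity of order three already gives a polynomial one.

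**Keywords** Variational inclusion · Difference of monotone operators · Inertial method · Cyclic monotonicity · Oracle complexity

**Mathematics Subject Classification** 47H05 · 65K15 · 90C26 · 90C60

## 1 Introduction

A zero of the sum of two maximal monotone operators can be computed from their separate resolvents. The Douglas–Rachford method does this with no regularity assumption [1], and its rate depends only on the initial primal–dual distance to a solution [2]. Much less is known about the difference

$$0\in A(x)-B(x),\tag{1}$$

which includes the search for critical points of differences of convex (DC) functions; see [3–5].

The basic method for (1) comes from DC programming [6]:

$$x^{k+1}=(I+\mu A)^{-1}(x^k+\mu w^k),\qquad w^k\in B(x^k).\tag{2}$$

Andrade, Lopes and Souza [7] added an inertial term pointing to the previous iterate and extended the method to Hadamard manifolds. Their convergence theorems for differences rest on conditions imposed on the generated sequence. A polynomial guarantee in terms of the data needs more structure, because (1) contains the Brouwer fixed point problem for Lipschitz maps, whose oracle complexity is exponential [8].

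We assume that $T=A-B$ is monotone. This holds, for example, in the only test problem of [7] whose operators are not subdifferentials (Problem 3 there). Iteration (2) is then a proximal point method for $T$ with the nonlinear kernel $I+\mu B$ in place of the identity.

Two cases are understood. If $B$ is a subdifferential, (2) is a Bregman proximal method [9], and its ergodic rate is $O(1/N)$ however rough $B$ is. If $B$ is Lipschitz, corrected methods of the type in [10, 11] apply, with bounds that depend on the Lipschitz constant. Kernels that are not gradients were studied in [12–14], where the guarantees rely on continuity of the kernel. Splitting methods for non-monotone summands [15, 16] need a quantitative bound on the failure of monotonicity. Without a potential, the three-point identity of Bregman methods acquires a circulation term [17]. To our knowledge, no rate independent of both the dimension and the continuity of $B$ was known beyond subdifferentials.

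We determine which rates are possible in terms of an angle $\vartheta\in[0,\pi/2]$ that compares the rotation of $B$ with its monotonicity (Definition 2). Subdifferentials have angle $0$. Maximal monotone operators that are $m$-cyclically monotone have angle $\pi/m$. Put $p=1-2\vartheta/\pi$. We prove the following.

1. For $0<\vartheta<\pi/2$, adding suitable inertial terms to (2) gives an ergodic gap $O(N^{-p}\log N)$ (Theorem 1). These terms point backwards, as in [7], but involve all earlier iterates.
2. For each $p'<p$, the method designed for a slightly larger angle finds a point with criticality residual $O(N^{-p'/2})$, provided that a solution exists (Theorem 2).
3. For $0\le\vartheta\le\pi/2$ and in dimension at least $2N+5$, every deterministic method has worst-case gap and residual at least a constant times $N^{-p}$ (Theorem 3). This holds even if the method may use all resolvents of both operators.

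The bounds depend on the data only through $\vartheta$ and a primal–dual distance. The exponent of the gap is exact, while that of the residual is determined up to a factor of two. All results concern the linear setting.

The main step is an inequality for sequences in the graph of a nonlinear sectorial operator (Proposition 2). Inequalities of this kind, and their factorization into causal parts, go back to Zames and Falb [18] and Willems and Brockett [19]. For vector-valued maps, that theory requires either a potential or a symmetric multiplier [20]. We obtain a non-symmetric multiplier without a potential, by a harmonic extension with mixed boundary conditions. The boundary value problem is the one that describes a Hall plate, solved by conformal mapping in [21]. The lower bound combines Hardy spaces with the resisting oracle technique of [22].

Section 2 collects the preliminary material and Sect. 3 describes the method. Its analysis is in Sect. 4, the lower bounds are in Sect. 5, and Sect. 6 lists what remains open.

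## 2 Notation and basic concepts

Let $\mathcal H$ be a real Hilbert space. For a maximal monotone operator $B$ and $\lambda>0$, the resolvent $J_{\lambda B}=(I+\lambda B)^{-1}$ is defined on all of $\mathcal H$ and is firmly non-expansive:

$$\|J_{\lambda B}y-J_{\lambda B}y'\|^2\le\langle y-y',J_{\lambda B}y-J_{\lambda B}y'\rangle.\tag{3}$$

**Definition 1** Let $m\ge2$. An operator $B$ is *$m$-cyclically monotone* if $\sum_{j=1}^m\langle w_j,x_j-x_{j+1}\rangle\ge0$ whenever $w_j\in B(x_j)$ and $x_{m+1}=x_1$.

A locally Lipschitz map $X$ from an open subset of $\mathbb R^2$ to $\mathcal H$ is differentiable almost everywhere. We write $X_1,X_2$ for its partial derivatives.

**Definition 2** Let $\vartheta\in[0,\pi/2]$. A maximal monotone operator $B$ is *$\vartheta$-sectorial* if every locally Lipschitz map $(X,W)$ from an open subset of $\mathbb R^2$ into the graph of $B$ satisfies, almost everywhere,

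$$\cos\vartheta\,\big|\langle X_1,W_2\rangle-\langle X_2,W_1\rangle\big|\le\sin\vartheta\,\big(\langle X_1,W_1\rangle+\langle X_2,W_2\rangle\big).\tag{4}$$

Monotonicity makes the last bracket non-negative, so every maximal monotone operator is $\pi/2$-sectorial. Condition (4) is an infinitesimal counterpart of the angle-boundedness of Brézis and Browder [23]. For linear operators, its link with cyclic monotonicity is due to Asplund [24].

**Proposition 1** *The following statements hold.*

*(i) A maximal monotone, $m$-cyclically monotone operator is $\pi/m$-sectorial. The subdifferential of a proper lower semicontinuous convex function is $0$-sectorial.*

*(ii) A bounded linear monotone operator is $\vartheta$-sectorial if and only if the numerical range of its complexification lies in the sector $|\arg\zeta|\le\vartheta$. If this holds with $\vartheta=\pi/m$, the operator is $m$-cyclically monotone.*

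*(iii) Let $B$ be $\vartheta$-sectorial, and let $F:\mathcal H\to\mathcal H$ be of class $C^1$ with every $F'(x)$ $\vartheta$-sectorial. Then $B+F$ and $B^{-1}$ are $\vartheta$-sectorial.*

*Proof* (i) Let $m\ge3$ and $\tau=2\pi/m$. Take a regular $m$-gon of radius $h$ centred at a point of differentiability of $(X,W)$. Apply Definition 1 to the images of its vertices, in either order. Dividing by $mh^2/2$ and letting $h\to0$ gives

$$(1-\cos\tau)\big(\langle X_1,W_1\rangle+\langle X_2,W_2\rangle\big)\pm\sin\tau\,\big(\langle X_1,W_2\rangle-\langle X_2,W_1\rangle\big)\ge0.$$

This is (4) with $\vartheta=\tau/2$. For a subdifferential, let $m\to\infty$.

(ii) The two expressions in (4) are, up to sign, the imaginary and real parts of $\langle B(X_1+iX_2),X_1+iX_2\rangle$. This proves the equivalence. If $x_j=\sum_l\tilde x_le^{2\pi ijl/m}$, then

$$\sum_j\langle Bx_j,x_j-x_{j+1}\rangle=m\sum_{l=1}^{m-1}\operatorname{Re}\big[(1-e^{-2\pi il/m})\langle B\tilde x_l,\tilde x_l\rangle\big].$$

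Each term is non-negative because $|\arg(1-e^{-2\pi il/m})|\le\pi/2-\pi/m$.

(iii) The sum is maximal monotone since $F$ is continuous, monotone and everywhere defined. Add the inequalities (4) for $(X,W-F(X))$ and $(X,F(X))$. For the inverse, exchange $X$ and $W$. □

**Example 1** Let $G$ be $C^1$, $\rho$-strongly monotone and $L$-Lipschitz, and let $K$ be bounded and linear. For any proper lower semicontinuous convex $h$, the operator $\partial h+K^*\circ G\circ K$ is sectorial with $\tan\vartheta=L/\rho$. The angle does not depend on $h$ or $K$. For instance, discretizations of $-\operatorname{div}G(\nabla u)$ of this form have an angle independent of the mesh.

We identify a power series $F(\zeta)=\sum_{n\ge0}F_n\zeta^n$ with the convolution $(F\phi)_k=\sum_{n\ge0}F_n\phi_{k-n}$. Unless stated otherwise, sequences vanish for $k\le0$. The sequence $\mathbf 1$ equals $1$ for $k\ge1$, and

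$$[\phi,\psi]_N=\sum_{k=1}^N\langle\phi_k,\psi_k\rangle.$$

**Definition 3** A *difference kernel* is a series $F(\zeta)=1-\sum_{n\ge1}f_n\zeta^n$ with $f_1\ge f_2\ge\dots\ge0$ and $\sum_nf_n=1$.

**Lemma 1** *Let $F,G$ be difference kernels and $N\ge1$. There are $c_1,\dots,c_N\ge0$ such that, for every sequence $\psi$,*

$$\sum_{k=1}^N(F\mathbf 1)_k(G\psi)_k=\sum_{j=1}^Nc_j\psi_j,\qquad[F\psi,G\psi]_N\ge\frac12\sum_{j=1}^Nc_j\|\psi_j\|^2.$$

*If $F=G$, $\rho\ge0$ and $\langle\phi_i-\phi_j,\psi_i-\psi_j\rangle\ge\rho\|\psi_i-\psi_j\|^2$ for all integers $i,j\le N$, then $[G\phi,G\psi]_N\ge\rho\sum_jc_j\|\psi_j\|^2$.*

*Proof* For integers $i,j\le N$, let $M_{ij}=\sum_{k=\max(i,j)}^NF_{k-i}G_{k-j}$. Then $[F\phi,G\psi]_N=\sum_{i,j}M_{ij}\langle\phi_i,\psi_j\rangle$. Each row and column of $M$ is absolutely summable with sum zero. For $i<j$,

$$M_{ij}=-f_{j-i}+\sum_{n=1}^{N-j}f_{j-i+n}\,g_n\le-f_{j-i}\Big(1-\sum_ng_n\Big)=0,$$

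and similarly $M_{ij}\le0$ for $i>j$. The first identity therefore holds with

$$c_j=\sum_{i=1}^NM_{ij}=\sum_{i\le0}|M_{ij}|.$$

Since rows and columns sum to zero,

$$[F\psi,G\psi]_N=\frac12\sum_{i\ne j}|M_{ij}|\,\|\psi_i-\psi_j\|^2.$$

If $F=G$, then $M$ is symmetric and

$$[G\phi,G\psi]_N=\sum_{i<j}|M_{ij}|\,\langle\phi_i-\phi_j,\psi_i-\psi_j\rangle.$$

Both inequalities follow by keeping only the terms with $i\le0<j$. □

For a $C^1$ function $\eta:[0,\infty)\to[0,1]$, define

$$G_\eta(\zeta)=\exp\Big(-\int_0^\infty\frac{\zeta\,\eta(\tau)}{e^\tau-\zeta}\,d\tau\Big),\qquad\zeta\in\mathbb C\setminus[1,\infty).\tag{5}$$

A constant $\eta\equiv s$ gives $(1-\zeta)^s$.

**Lemma 2** *If $s=\eta(0)\in(0,1)$, then $G_\eta$ is a difference kernel, and $(G_\eta\mathbf 1)_k\sim ck^{-s}$ as $k\to\infty$ for some $c>0$.*

*Proof* If $\operatorname{Im}\zeta>0$, the imaginary part of the integral in (5) lies between $0$ and $-\arg(1-\zeta)<\pi$. So $1-G_\eta$ maps the upper half-plane into itself. It is analytic and real on $(-\infty,1)$, and it vanishes at $0$. By the Nevanlinna representation, any such function equals $\int_{[0,1]}\zeta(1-r\zeta)^{-1}d\nu(r)$ for a positive measure $\nu$; see [25]. Its coefficients $\int r^{n-1}d\nu$ are non-negative and non-increasing.

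Since $\eta(\tau)-s=O(\tau)$, the ratio $G_\eta(\zeta)/(1-\zeta)^s$ has a finite positive limit as $\zeta\uparrow1$. Hence these coefficients sum to $1$.

The numbers $(G_\eta\mathbf 1)_k$ form a monotone sequence with generating function $G_\eta(\zeta)/(1-\zeta)\sim c'(1-\zeta)^{s-1}$. Karamata's Tauberian theorem [26, XIII.5, Theorem 5] gives $(G_\eta\mathbf 1)_k\sim c'k^{-s}/\Gamma(1-s)$. □

## 3 An inertial proximal method with memory

In this section and the next, $A$ and $B$ are maximal monotone, $D(A)\subset D(B)$, and $T=A-B$ is monotone. The solution set of (1) is

$$S=\{x\in\mathcal H:A(x)\cap B(x)\ne\varnothing\}.$$

Fix $\vartheta\in(0,\pi/2)$, and put $b=\vartheta/\pi$ and $p=1-2b$. The inertial coefficients will depend only on $\vartheta$. Define

$$\varrho(s)=|\sin\pi s|^{b-1}|\cos\pi s|^{-b},\qquad\Phi(\tau)=\int_0^{1/2}\varrho(s)e^{\tau s}\,ds.$$

The entire function $\Phi$ has positive real part on the strip $|\operatorname{Im}\tau|\le\pi$, where we use its principal argument. For real $\tau$ and $\theta$, set

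$$\chi(\tau)=\frac1\pi\big[\arg\Phi(\tau+i\pi)+\arg\Phi(-\tau+i\pi)\big],\qquad\varphi(\theta)=\Phi\big(i(\theta-\pi)\big).$$

**Lemma 3** *One has $0\le\chi\le1/2$ and $\chi(0)=b$. Moreover,*

$$\arg G_\chi(e^{-i\theta})=-\arg\varphi(\theta),\qquad0<\theta<2\pi.\tag{6}$$

*Proof* Both arguments in the definition of $\chi$ belong to $(0,\pi/2)$. Also,

$$\operatorname{Re}\big[\Phi(\tau+i\pi)\Phi(-\tau+i\pi)\big]=\int_0^{1/2}\!\!\int_0^{1/2}\varrho(s)\varrho(s')e^{\tau(s-s')}\cos\pi(s+s')\,ds\,ds'.$$

The reflection $(s,s')\mapsto(\frac12-s',\frac12-s)$ preserves $s-s'$ and changes the sign of the cosine. Where the cosine is positive,

$$\frac{\varrho(s)\varrho(s')}{\varrho(\frac12-s)\varrho(\frac12-s')}=(\cot\pi s\,\cot\pi s')^{p}\ge1.$$

So the integral is non-negative, which gives $\chi\le1/2$.

The formula $\int_0^{\pi/2}\tan^st\,dt=\pi/(2\cos(\pi s/2))$, valid for $|s|<1$, yields

$$\Phi(i\pi)=\frac1{2\sin(\vartheta/2)}+\frac i{2\cos(\vartheta/2)}=\frac{e^{i\vartheta/2}}{\sin\vartheta}.$$

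Hence $\chi(0)=b$.

To prove (6), let $\ell(\theta)=\log\Phi(i(\theta-\pi))-\log\Phi(-i(\theta-\pi))$. This function is holomorphic, with at most linear growth, on the strip $0\le\operatorname{Re}\theta\le2\pi$. It equals $2i\arg\varphi(\theta)$ for real $\theta$, and $\ell(i\tau)-\ell(2\pi+i\tau)=-2\pi i\chi(\tau)$. For $n\ge1$, Cauchy's theorem on the upper half-strip gives

$$\int_0^{2\pi}\ell(\theta)e^{in\theta}d\theta=2\pi q_n,\qquad q_n=\int_0^\infty\chi(\tau)e^{-n\tau}d\tau.$$

Since $\arg\varphi$ is odd about $\pi$, the Fourier series of $-\arg\varphi$ is $\sum_nq_n\sin n\theta$. On the other hand, $\log G_\chi(\zeta)=-\sum_nq_n\zeta^n$ has bounded imaginary part in the unit disc. So $\arg G_\chi(e^{-i\theta})$ has the same Fourier series. Both functions are continuous on $(0,2\pi)$, and (6) follows. □

By Lemmas 2 and 3, the series

$$P=G_{1-\chi},\qquad Q=G_\chi,\qquad U=G_{1-2\chi}$$

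are difference kernels. From (5) and (6),

$$P=QU,\qquad PQ=1-\zeta,\qquad P(e^{-i\theta})\,Q(e^{i\theta})=(1-e^{-i\theta})\,\frac{\varphi(\theta)}{\overline{\varphi(\theta)}}.\tag{7}$$

Write $U=1-\sum_{n\ge1}\omega_n\zeta^n$. With constants depending only on $\vartheta$, Lemma 2 gives

$$\alpha_k:=(P\mathbf 1)_k\asymp k^{b-1},\qquad\beta_k:=(Q\mathbf 1)_k\asymp k^{-b},\qquad\gamma_k:=(U\mathbf 1)_k=\sum_{n\ge k}\omega_n\asymp k^{-p}.\tag{8}$$

As $\{\omega_n\}$ is non-increasing, it follows that $\omega_n=O(n^{-1-p})$.

**Inertial proximal method with memory (IPMM)**

**Step 1:** Choose $\mu>0$ and $y^0\in\mathcal H$. Set $z^1=y^0$ and $k=1$.

**Step 2:** Compute
$$x^k=J_{\mu A}(z^k),\qquad w^k\in B(x^k),\qquad y^k=x^k+\mu w^k.$$

**Step 3:** Set
$$z^{k+1}=y^k+\sum_{n=1}^k\gamma_{n+1}\,(y^{k-n}-y^{k-n+1}).$$
Replace $k$ by $k+1$ and go to Step 2.

The output after $N$ iterations is

$$\bar x^N=\frac1{\Lambda_N}\sum_{k=1}^N\beta_k(Qx)_k,\qquad\Lambda_N=\sum_{k=1}^N\beta_k^2.\tag{9}$$

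**Remark 1** The method is well defined because $x^k\in D(A)\subset D(B)$. By Lemma 1 with $F=G=Q$, the point $\bar x^N$ is a convex combination of $x^1,\dots,x^N$. Step 3 is also a convex combination:

$$z^k=\sum_{n=1}^{k-1}\omega_ny^{k-n}+\gamma_ky^0.\tag{10}$$

Consequently the vectors $t^k=(z^k-y^k)/\mu$ satisfy

$$t^k\in T(x^k),\qquad\mu t=-U(y-y^0\mathbf 1).\tag{11}$$

Taking $U=1-\zeta$ instead would give (2).

**Example 2** The inertial terms cannot be omitted. In $\mathbb R^2=\mathbb C$, let $B(x)=e^{i\vartheta}x$ and $A(x)=(\cos\vartheta)x$. Then $B$ is $\vartheta$-sectorial and $A-B$ is monotone. Iteration (2) multiplies $x^k$ by $(1+\mu e^{i\vartheta})/(1+\mu\cos\vartheta)$, which has modulus larger than one for every $\mu>0$.

## 4 Convergence analysis

Throughout this section, $B$ is $\vartheta_0$-sectorial for some $\vartheta_0\le\vartheta$, and

$$\delta=\frac{\sin(\vartheta-\vartheta_0)}{9\pi}\ge0.$$

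### 4.1 An inequality for sectorial operators

Let $\{\pi_n\}_{n\in\mathbb Z}$ be the summable sequence defined by $\sum_n\pi_n\zeta^n=P(\zeta)Q(1/\zeta)$ on $|\zeta|=1$. The next result takes the place of the subgradient inequality.

**Proposition 2** *Let $\lambda>0$, let $\{y_k\}_{k\in\mathbb Z}\subset\mathcal H$ have period $L$, and let $x_k=J_{\lambda B}(y_k)$. Then*

$$\sum_{k=1}^L\Big\langle\sum_{n\in\mathbb Z}\pi_ny_{k-n},\,x_k\Big\rangle\ge\delta\sum_{k=1}^L\sum_{l<k}\frac{\langle y_k-y_l,x_k-x_l\rangle}{(k-l)^2}.\tag{12}$$

*Proof* We extend the data to the upper half-plane and integrate (4).

*The extension.* In the complexification of $\mathcal H$, write $y_k=\tilde y_0+\sum_\theta\tilde y_\theta e^{i\theta k}$, where $\theta$ runs over $2\pi j/L$, $1\le j<L$. For $\operatorname{Im}\xi>0$, define

$$f(\xi)=2e^{-i\pi(1-b)/2}\,(1-e^{2\pi i\xi})^{b-1}(1+e^{2\pi i\xi})^{-b}\sum_\theta d_\theta e^{i\theta\xi},\qquad d_\theta=-\frac{(1-e^{-i\theta})\,\tilde y_\theta}{\sin\vartheta\;\overline{\varphi(\theta)}},$$

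using principal powers. The function $f$ is holomorphic and $L$-periodic, with values in a finite-dimensional space. It decays exponentially as $\operatorname{Im}\xi\to\infty$. Near the real axis it is $O(\operatorname{dist}(\xi,\frac12\mathbb Z)^{b-1})$. Hence it has a bounded $L$-periodic primitive $F$, which is continuous up to the real axis and has finite Dirichlet integral over a period.

For $k\in\mathbb Z$ and $0<s<1$, let

$$h_k(s)=\varrho(s)\sum_\theta d_\theta e^{i\theta k}e^{i(\theta-\pi)s}.$$

This vector is real because $d_{2\pi-\theta}=\overline{d_\theta}$. The argument of $1-e^{2\pi is}$ is $\pi s-\pi/2$. That of $1+e^{2\pi is}$ is $\pi s$ for $s<\frac12$ and $\pi s-\pi$ for $s>\frac12$. Therefore

$$f(k+s)=\begin{cases}h_k(s),&0<s<\frac12,\\ e^{i\vartheta}h_k(s),&\frac12<s<1.\end{cases}$$

Put $Y=\operatorname{Im}F$ and $Z=\operatorname{Im}(e^{-i\vartheta}F)$. Then $Y$ is constant on each interval $[k,k+\frac12]$, and $Z$ is constant on each interval $[k+\frac12,k+1]$.

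Since $\varrho(1-s)=\varrho(s)$, we have $\int_{1/2}^1\varrho(s)e^{i(\theta-\pi)s}ds=-e^{i\theta}\overline{\varphi(\theta)}$. Thus

$$Y(k+1)-Y(k)=\sin\vartheta\int_{1/2}^1h_k(s)\,ds=y_{k+1}-y_k.$$

Choose the additive constant in $F$ so that $Y=y_k$ on $[k,k+\frac12]$. In the same way, (7) gives

$$Z(k+\tfrac12)-Z(k)=-\sin\vartheta\int_0^{1/2}h_k(s)\,ds=\sum_\theta(1-e^{-i\theta})\frac{\varphi(\theta)}{\overline{\varphi(\theta)}}\,\tilde y_\theta e^{i\theta k}=\sum_n\pi_ny_{k-n}.$$

Finally, let $X=J_{\lambda B}\circ Y$. Then $X=x_k$ on $[k,k+\frac12]$. The left side of (12) is therefore $\int_0^L\langle X,dZ\rangle$, taken along the real axis.

*Green's formula.* The Cauchy–Riemann equations give

$$Z_1=\cos\vartheta\,Y_1-\sin\vartheta\,Y_2,\qquad Z_2=\cos\vartheta\,Y_2+\sin\vartheta\,Y_1.$$

Apply Green's formula on $(0,L)\times(\varepsilon,\infty)$, where $X$ is Lipschitz, and let $\varepsilon\to0$. On the lower side, $X$ converges uniformly and $Z_1$ converges in $L^1$. With $\Omega=(0,L)\times(0,\infty)$, we obtain

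$$\int_0^L\langle X,dZ\rangle=\int_\Omega\Big[\sin\vartheta\,\big(\langle X_1,Y_1\rangle+\langle X_2,Y_2\rangle\big)+\cos\vartheta\,\big(\langle X_1,Y_2\rangle-\langle X_2,Y_1\rangle\big)\Big].\tag{13}$$

The map $(X,(Y-X)/\lambda)$ is locally Lipschitz with values in the graph of $B$. It satisfies (4) with the angle $\vartheta_0$, and hence so does $(X,Y)$. Since $\sin\vartheta-\cos\vartheta\tan\vartheta_0\ge\sin(\vartheta-\vartheta_0)$, the right side of (13) is at least

$$\sin(\vartheta-\vartheta_0)\int_\Omega\big(\langle X_1,Y_1\rangle+\langle X_2,Y_2\rangle\big).$$

*Return to the boundary.* Both $X$ and $Y$ have finite Dirichlet integral, and $Y$ is harmonic. By the Douglas formula [27], the last integral equals

$$\frac1{2\pi}\int_0^L\!\!\int_{\mathbb R}\frac{\langle Y(s)-Y(s'),X(s)-X(s')\rangle}{(s-s')^2}\,ds'\,ds.$$

The integrand is non-negative by (3). Keep only the squares $[k,k+\frac12]\times[l,l+\frac12]$ with $k\ne l$. Each has area $1/4$, and $|s-s'|\le\frac32|k-l|$ on it. This proves (12). □

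Next we pass from periodic sequences to finite ones.

**Proposition 3** *Let $\lambda>0$ and $\bar y,y_1,\dots,y_N\in\mathcal H$. Put $\hat y_k=y_k-\bar y$ and $\hat x_k=J_{\lambda B}(y_k)-J_{\lambda B}(\bar y)$ for $1\le k\le N$, and $\hat y_k=\hat x_k=0$ for $k\le0$. Then*

$$[P\hat y,Q\hat x]_N\ge\delta\sum_{l<k\le N}\frac{\langle\hat y_k-\hat y_l,\hat x_k-\hat x_l\rangle}{(k-l)^2}.\tag{14}$$

*Proof* First, (14) holds with $N=\infty$ for every summable sequence $\hat y$. For finitely supported $\hat y$, repeat the data with period $L$ and let $L\to\infty$ in (12). Subtracting the constants $\bar y$ and $J_{\lambda B}(\bar y)$ does not affect (12), because $\sum_n\pi_n=0$. The summable case follows by truncation and Fatou's lemma.

Now let $N$ be finite. Let $\psi$ equal $P\hat y$ on $\{1,\dots,N\}$ and vanish elsewhere. For $\varepsilon>0$, define infinite sequences

$$\hat y^\varepsilon=(P+\varepsilon)^{-1}\psi,\qquad\hat x^\varepsilon_k=J_{\lambda B}(\bar y+\hat y_k^\varepsilon)-J_{\lambda B}(\bar y).$$

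For $k\le N$, these converge to $\hat y_k$ and $\hat x_k$ as $\varepsilon\to0$.

The series $(P+\varepsilon)^{-1}=\sum_{j\ge0}(1+\varepsilon)^{-j-1}(1-P)^j$ has non-negative coefficients with sum $1/\varepsilon$. They are bounded by the coefficients of $1/P=Q/(1-\zeta)$, which are $\beta_1,\beta_2,\dots$ and tend to zero. Hence

$$\varepsilon\sum_k\|\hat y^\varepsilon_k\|\le\sum_k\|\psi_k\|,\qquad\|\hat x_k^\varepsilon\|\le\|\hat y_k^\varepsilon\|\le a_k,$$

where $a_k\to0$ and $a_k$ does not depend on $\varepsilon$. In particular, $(Q\hat x^\varepsilon)_k\to0$ as $k\to\infty$, uniformly in $\varepsilon$. Splitting the sum at a large fixed index shows that $\varepsilon[\hat y^\varepsilon,Q\hat x^\varepsilon]_\infty\to0$ as $\varepsilon\to0$.

Since $P\hat y^\varepsilon=\psi-\varepsilon\hat y^\varepsilon$, we conclude that

$$[P\hat y^\varepsilon,Q\hat x^\varepsilon]_\infty\longrightarrow[P\hat y,Q\hat x]_N.$$

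Apply the summable case to $\hat y^\varepsilon$, drop the non-negative terms with $k>N$ on the right, and let $\varepsilon\to0$. □

### 4.2 The ergodic rate

**Theorem 1** *Let $A,B$ be maximal monotone with $D(A)\subset D(B)$. Suppose that $B$ is $\vartheta$-sectorial with $0<\vartheta<\pi/2$, and that $A-B$ is $\rho$-strongly monotone with $\rho\ge0$, where $\rho=0$ means monotone. Then, for every $\mu>0$, $N\ge1$, $u\in D(A)$, $v\in A(u)$ and $w\in B(u)$, IPMM satisfies*

$$\langle v-w,\bar x^N-u\rangle+\rho\|\bar x^N-u\|^2\le C_\vartheta\,\frac{1+\log N}{N^{1-2\vartheta/\pi}}\cdot\frac{\|y^0-u-\mu w\|^2}{\mu},\tag{15}$$

*where $C_\vartheta$ depends only on $\vartheta$.*

*Proof* Let $\bar y=u+\mu w$ and $e=y^0-\bar y$. For $k\ge1$, put

$$\hat x_k=x^k-u,\qquad\hat y_k=y^k-\bar y,\qquad\hat t_k=t^k-(v-w),$$

and extend these sequences by zero. Define

$$E_{kl}=\langle\hat y_k-\hat y_l,\hat x_k-\hat x_l\rangle\ge\|\hat x_k-\hat x_l\|^2,\qquad\mathcal E_N=\sum_{l<k\le N}\frac{E_{kl}}{(k-l)^2}.$$

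Applying $Q$ to (11) and using $QU=P$, we obtain

$$\mu\beta_k(v-w)+\mu(Q\hat t)_k+(P\hat y)_k=\alpha_ke.$$

Take the inner product with $(Q\hat x)_k$ and sum over $k\le N$. By (9),

$$\mu\Lambda_N\langle v-w,\bar x^N-u\rangle+\mu[Q\hat t,Q\hat x]_N+[P\hat y,Q\hat x]_N=\Big\langle e,\sum_{k=1}^N\alpha_k(Q\hat x)_k\Big\rangle.\tag{16}$$

We estimate the last three terms.

First, Lemma 1 with $F=G=Q$ and Jensen's inequality give

$$[Q\hat t,Q\hat x]_N\ge\rho\Lambda_N\|\bar x^N-u\|^2.$$

Second, write $\hat y=\frac12\hat x+\frac12\hat y'$, where $\hat y'_k=\hat x_k+2\mu(w^k-w)$ for $k\ge1$. Proposition 3 applies to $(\hat y',\hat x)$ with $\lambda=2\mu$. By the monotonicity of $B$, we have $\langle\hat y_k'-\hat y_l',\hat x_k-\hat x_l\rangle\ge E_{kl}$. Hence

$$[P\hat y,Q\hat x]_N\ge\frac12[P\hat x,Q\hat x]_N+\frac\delta2\,\mathcal E_N.$$

Third, let $c_j$ be given by Lemma 1 for $F=P$ and $G=Q$, so that $\sum_jc_j=\sum_{k\le N}\alpha_k\beta_k$. The right side of (16) equals

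$$\sum_jc_j\langle e,\hat x_j\rangle\le\sum_jc_j\Big(\|e\|^2+\frac14\|\hat x_j\|^2\Big)\le\|e\|^2\sum_{k=1}^N\alpha_k\beta_k+\frac12[P\hat x,Q\hat x]_N.$$

Combining the three estimates with (16) yields

$$\mu\Lambda_N\Big(\langle v-w,\bar x^N-u\rangle+\rho\|\bar x^N-u\|^2\Big)+\frac\delta2\,\mathcal E_N\le\|e\|^2\sum_{k=1}^N\alpha_k\beta_k.\tag{17}$$

By (8), $\alpha_k\beta_k\asymp1/k$ and $\Lambda_N\asymp N^p$. This proves (15). □

**Corollary 1** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $\rho>0$ and $x^*\in S$, then $\|\bar x^N-x^*\|^2=O(N^{-p}\log N)$.*

*(ii) If $A-B$ is maximal monotone, every weak cluster point of $\{\bar x^N\}$ belongs to $S$. If, in addition, $\dim\mathcal H<\infty$ and $S$ is non-empty and bounded, then $\operatorname{dist}(\bar x^N,S)\to0$.*

*Proof* For (i), take $u=x^*$ and $v=w$ in (15).

For (ii), inequality (15) gives $\limsup_N\langle t,\bar x^N-u\rangle\le0$ whenever $t\in T(u)$. By maximality, every weak cluster point is a zero of $T$. The same inequality holds for any points chosen on the segments $[x^*,\bar x^N]$, where $x^*\in S$. If $\{\bar x^N\}$ were unbounded in finite dimension, such points would accumulate at zeros of $T$ at any prescribed distance from $x^*$. This contradicts the boundedness of $S$. □

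### 4.3 Approximate critical points

Define the residual

$$r_\mu(z)=\|J_{\mu A}(z)-J_{\mu B}(z)\|.$$

The two resolvents provide $v\in A(x)$ and $w\in B(x')$ with $\|x-x'\|=\mu\|v-w\|=r_\mu(z)$. A small residual therefore certifies that the two graphs almost meet.

**Theorem 2** *In addition to the assumptions of Theorem 1, suppose that $B$ is $\vartheta_0$-sectorial with $\vartheta_0<\vartheta$. Let $w^*\in A(x^*)\cap B(x^*)$ and $R=\|y^0-x^*-\mu w^*\|$. Then*

$$\min_{1\le k\le N}r_\mu(z^k)^2\le C\,R^2\,\frac{1+\log N}{N^{1-2\vartheta/\pi}},$$

*where $C$ depends only on $\vartheta_0$ and $\vartheta$.*

*Proof* We use the notation of the proof of Theorem 1, with $u=x^*$ and $v=w=w^*$. The constant $C$ may change from line to line. Since $\delta>0$, inequality (17) gives $\mathcal E_N\le CR^2(1+\log N)$.

Let $s_k=\sum_{n\ge1}\omega_nE_{k,k-n}$, which vanishes for $k\le0$. For $n<k$ we have $k^{p-1}\omega_n\le Cn^{-2}$. For $n\ge k$, all the $E_{k,k-n}$ are equal, and $k^{p-1}\gamma_k\le C\sum_{n\ge k}n^{-2}$. Therefore

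$$\sum_{k=1}^Nk^{p-1}s_k\le C\,\mathcal E_N.\tag{18}$$

Fix $k$, and put $\tilde y=\sum_n\omega_n\hat y_{k-n}$ and $\tilde x=J_{\mu B}(\bar y+\tilde y)-x^*$. We average (3), as in the transportation formula of [28]:

$$\sum_n\omega_n\|\hat x_{k-n}-\tilde x\|^2\le\sum_n\omega_n\langle\hat y_{k-n}-\tilde y,\hat x_{k-n}-\tilde x\rangle=\sum_{n<n'}\omega_n\omega_{n'}E_{k-n,k-n'}\le\sum_n\omega_ns_{k-n}.$$

The last step uses $\omega_{n'}\le\omega_{n'-n}$.

By (10), $\|z^k-\bar y-\tilde y\|=\gamma_kR$. Hence, for every $n\ge1$,

$$r_\mu(z^k)\le\|\hat x_k-\hat x_{k-n}\|+\|\hat x_{k-n}-\tilde x\|+\gamma_kR.$$

Squaring and averaging with the weights $\omega_n$ gives

$$r_\mu(z^k)^2\le3\Big(s_k+\sum_n\omega_ns_{k-n}+\gamma_k^2R^2\Big).$$

Multiply by the decreasing weights $k^{p-1}$ and sum. By (8) and (18),

$$\sum_{k=1}^Nk^{p-1}r_\mu(z^k)^2\le CR^2(1+\log N).$$

The result follows since $\sum_{k\le N}k^{p-1}\ge N^p$. □

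**Remark 2** The monotonicity of $A-B$ was used only for the pairs $(x^k,t^k)$ and $(u,v-w)$. Suppose instead that $A=T_0+B$ with $T_0$ monotone, and that each $w^k$ is selected so that $t^k\in T_0(x^k)$. Then Theorem 1 holds for $v-w\in T_0(u)$, with $\rho$ the modulus of $T_0$, and Theorem 2 holds when $0\in T_0(x^*)$.

## 5 Lower bounds

We now allow $\vartheta\in[0,\pi/2]$, and keep the notation $b=\vartheta/\pi$ and $p=1-2b$. An *oracle call* selects a point $z$ and a parameter $\lambda>0$, and returns one of

$$J_{\lambda A}(z),\qquad J_{\lambda B}(z),\qquad A(z),\qquad B(z).$$

A deterministic method may choose each call, and its output, as an arbitrary function of the earlier answers.

**Theorem 3** *Let $N\ge1$ and $n\ge2N+5$. For every deterministic method making at most $N$ oracle calls in $\mathbb R^n$, there are an affine monotone operator $A$ and a linear $\vartheta$-sectorial operator $B$ with the following properties.*

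*(i) The difference $A-B$ is strongly monotone, and its zero $x^*$ satisfies $\|x^*+B(x^*)\|\le2$.*

*(ii) There is a point $u$ with $\|u+B(u)\|\le3$ such that the output $z$ of the method satisfies*

$$\langle A(u)-B(u),z-u\rangle\ge\frac{N^{-p}}{1536},\qquad r_1(z)\ge\frac{N^{-p}}{96}.$$

*Proof* We construct an infinite-dimensional problem and then compress it to $\mathbb R^n$.

*The model problem.* Let $\mathcal K$ be the real Hilbert space of square integrable functions on the unit circle with real Fourier coefficients, using normalized arc length. Let $H^2\subset\mathcal K$ be its Hardy subspace. Put

$$M=6(N+1),\qquad c=\tfrac12M^{-p}\ge\frac{N^{-p}}{24},\qquad\zeta_0=\frac M{M+1},$$

$$g(\zeta)=\big(M(1-\zeta)\big)^{2b},\qquad\sigma(\zeta)=1+M(1-\zeta),\qquad e=\frac{\sqrt{2M+1}}{\sigma}.$$

The function $e$ is the normalized reproducing kernel at $\zeta_0$:

$$\|e\|=1,\qquad\langle f,e\rangle=f(\zeta_0)/e(\zeta_0)\quad\text{for }f\in H^2.\tag{19}$$

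On the circle we have $|\arg g|\le\vartheta$, $\operatorname{Re}\sigma\ge1$ and $|1+g|\le2|\sigma|$. There $\zeta\bar\sigma$ coincides with the polynomial $(M+1)\zeta-M$, which vanishes at $\zeta_0$. Define

$$B(x)=gx,\qquad T(x)=c(\bar\sigma x-e),\qquad A=B+T.$$

Then $B$ is $\vartheta$-sectorial and $T$ is $c$-strongly monotone. The zero of $T$ is $x^*=e/\bar\sigma$, and $\|x^*+B(x^*)\|\le2$.

*Each call creates at most one pole.* Let $\Theta_r(\zeta)=(\zeta-r)/(1-r\zeta)$. Call a finite product $\Theta$ of such factors *admissible* if every $r$ lies in $[0,\frac12]$. Each factor satisfies $\Theta_r(\zeta_0)\ge1-3/(M+1)$. Hence

$$\Theta(\zeta_0)\ge\tfrac12\quad\text{if $\Theta$ is admissible and has at most $N+1$ factors.}\tag{20}$$

Let $z\in\Theta^{-1}H^2$. Then $B(z)$ and $J_{\lambda B}(z)=z/(1+\lambda g)$ belong to $\Theta^{-1}H^2$, and $A(z)\in(\Theta_0\Theta)^{-1}H^2$. Moreover,

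$$J_{\lambda A}(z)=\frac{\zeta\,(z/\lambda+ce)}{\Psi_\lambda},\qquad\Psi_\lambda(\zeta)=\zeta\big(\lambda^{-1}+c+g(\zeta)\big)-cM(1-\zeta).$$

On the circle, $\Psi_\lambda/\zeta=\lambda^{-1}+g+c\bar\sigma$ has positive real part. By the argument principle, $\Psi_\lambda$ has exactly one zero $r$ in the closed disc. Since $cM=M^{2b}/2$, we have $\Psi_\lambda(0)<0<\Psi_\lambda(\frac12)$. Thus $r\in(0,\frac12)$, and $J_{\lambda A}(z)\in(\Theta_r\Theta)^{-1}H^2$.

*Points with few poles are inaccurate.* Let $z\in\Theta^{-1}H^2$, where $\Theta$ is admissible with at most $N$ factors. The unit vector $\phi=\overline{\zeta\Theta e}$ is orthogonal to $z$. By (19), (20) and $\sigma(\zeta_0)\le2$,

$$\langle x^*,\phi\rangle=\Big\langle\frac{\zeta\Theta e}{\sigma},e\Big\rangle=\frac{\zeta_0\Theta(\zeta_0)}{\sigma(\zeta_0)}\ge\frac14.$$

Put $u=x^*-\phi/(8\bar\sigma)$. Then $\|u+B(u)\|\le3$ and $T(u)=-c\phi/8$. Therefore

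$$\langle T(u),z-u\rangle=\frac c8\langle\phi,u\rangle\ge\frac c8\Big(\frac14-\frac18\Big)=\frac c{64}.\tag{21}$$

Next let $x=J_B(z)$, so that $x-J_A(z)=\zeta T(x)/\Psi_1$. With $r$ the zero of $\Psi_1$, the function

$$f=\Theta_r\Theta\,\big(x-J_A(z)\big)=c\,\frac{\Theta_r}{\Psi_1}\big(\zeta\bar\sigma\,\Theta x-\zeta\Theta e\big)$$

belongs to $H^2$. We have $\Psi_1(\zeta_0)=\zeta_0(1+g(\zeta_0))$ and $0<g(\zeta_0)\le1$. By (19) and (20),

$$r_1(z)=\|f\|\ge\frac{|f(\zeta_0)|}{e(\zeta_0)}=\frac{c\,\Theta_r(\zeta_0)\Theta(\zeta_0)}{1+g(\zeta_0)}\ge\frac c4.\tag{22}$$

*Reduction to $\mathbb R^n$.* Extend the operators to $\mathcal K\oplus\ell^2$ by taking $A=cI$ and $B=0$ on $\ell^2$. We build a linear isometry $\iota:\mathbb R^n\to\mathcal K\oplus\ell^2$ while the method runs. After $j$ calls, $\iota$ is defined on a subspace $V$ of dimension at most $2j$, and $\iota(V)\subset\Theta^{-1}H^2\oplus\ell^2$ for an admissible $\Theta$ with at most $j$ factors.

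Suppose that the next call is at $z$. If $z\notin V$, extend $\iota$ by sending the new orthogonal direction to a unit vector of $\ell^2$ orthogonal to $\iota(V)$. Compute the answer of the model problem at $\iota z$. Extend $\iota$ by at most one more dimension so that this answer lies in its range, and return its preimage. Since a call creates at most one pole, the invariant is preserved.

Treat the output $z$ as one more query point. Then extend $\iota$ to all of $\mathbb R^n$ so that its range contains $x^*$, $J_A(\iota z)$, $J_B(\iota z)$, and the point $u$ associated above with the $\mathcal K$-component of $\iota z$. This needs at most $2N+5$ dimensions.

The required operators are $\iota^*\circ A\circ\iota$ and $\iota^*\circ B\circ\iota$. Compression preserves monotonicity, strong monotonicity and the sector containing the numerical range. It also preserves any evaluation or resolvent whose argument and value both lie in the range of $\iota$. Thus all answers given to the method are correct for the compressed operators. The norm bounds and the inequalities (21) and (22) carry over as well, and the theorem follows from $c\ge N^{-p}/24$. □

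To compare the two bounds, consider all dimensions and all single-valued maximal monotone operators $A,B$ with full domain such that $A-B$ is monotone and has a zero $x^*$ with $\|x^*+B(x^*)\|\le2$. Measure the error of a point $z$ by the restricted gap

$$\operatorname{Gap}(z)=\sup\big\{\langle A(u)-B(u),z-u\rangle:\ \|u+B(u)\|\le3\big\}.$$

**Corollary 2** *Let $m\ge2$. Let $\mathcal G_m(N)$ be the infimum, over deterministic methods with $N$ oracle calls, of the worst-case gap on those problems in which $B$ is $m$-cyclically monotone. Then $\mathcal G_2(N)\ge1/1536$ for all $N$. For $m\ge3$, there is a constant $C_m$ such that*

$$\frac1{1536}\,N^{-(1-2/m)}\le\mathcal G_m(N)\le C_m(1+\log N)\,N^{-(1-2/m)}.$$

*Proof* Take $\vartheta=\pi/m$. The upper bound follows from Proposition 1(i) and Theorem 1, with $y^0=0$, $\mu=1$ and $\lceil N/2\rceil$ iterations; the last evaluation of $B$ is not needed. The lower bound follows from Proposition 1(ii) and Theorem 3. □

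## 6 Conclusions

When $A-B$ is monotone, a splitting method with a dimension-free polynomial rate needs neither a potential nor a Lipschitz constant for $B$. A sector angle $\vartheta<\pi/2$ is enough, and the best possible exponent for the gap is $1-2\vartheta/\pi$. At $\vartheta=\pi/2$, no deterministic method has a uniform rate, so the Douglas–Rachford guarantee for sums has no analogue for general monotone differences.

Several questions remain open. We do not know whether the logarithm in Theorem 1 is necessary, what the exact exponent of the residual is, or whether the averages converge weakly without further assumptions. The method forms linear combinations of past iterates, and we have not extended it to the Hadamard manifolds of [7].
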